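# Sharp Error Bounds for Joint Global-in-Time Flow–Score Training for the Landau–Coulomb Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global-in-time neural particle methods learn a flow map and a score by minimizing one loss over both. We determine how accurate this joint minimization can be for the spatially homogeneous Landau equation on $\mathbb R^3$ with the untruncated Coulomb kernel. We work with expected losses, on a finite time interval, for a class of smooth non-Maxwellian data that contains the finite mixtures of Maxwellians.

We first show that the loss proposed by Kim, Son, Kim and Lee is inconsistent. For every network size, batch size and penalty, it has no local minimizer or critical point at which the uniform-in-time score error and the terminal score-matching excess risk are both below an explicit threshold.

We then replace its score term by a version adapted to the collision metric, and allow any positive nonincreasing time weight $w$. Let $\tau(t)=w(t)^{-1}\int_t^Tw$. For near-minimizers over all admissible flows and scores, the Wasserstein error is bounded above and below by multiples of $\|\tau\|_{L^1}$, and the score error in the collision metric by multiples of $\|\tau\|_{L^2}$, up to penalty and optimization tolerances. Thus uniform time sampling does not converge, and exponential weights converge at exactly first order. The best accuracy available when $w(0)/w(T)\le R$ is of order $1/\log R$.

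## 1 Introduction

The velocity distribution of a spatially uniform plasma obeys the Landau–Coulomb equation
$$
\partial_tf=\nabla\cdot\int_{\mathbb R^3}A(v-v_*)\big(f(v_*)\nabla f(v)-f(v)\nabla f(v_*)\big)\,dv_*,\qquad A(z)=\frac{\Pi(z)}{|z|},\tag{1.1}
$$
where $\Pi(z)$ is the orthogonal projection onto $z^\perp$. This is a transport equation whose drift depends on the score $\nabla\log f$.

The method PINN–PM of Kim, Son, Kim and Lee [18] represents the flow and the score on all of $[0,T]$ by two networks. It minimizes the sum of a physics residual and a score-matching loss over both networks at once. The error bounds in [18] concern regularized kernels and assume that training has made the residual and the excess score-matching risk small. We ask whether joint minimization does produce the Landau solution, and with what accuracy.

**Analytical and numerical background.** Guillen and Silvestre [9] proved that the Fisher information decreases along (1.1), and deduced global regularity. Stability estimates are due to Fournier [8] in Wasserstein distance, and to Tabary [24] and Ilin [14] in relative entropy. The equation is a gradient flow of the entropy for a metric built from the collision kernel [3]. This structure underlies the particle method [5] and the variational time-stepping method [12].

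**Score-based methods and joint training.** The schemes [2, 11, 15] learn the score from Hyvärinen's loss [13], which equals the squared score error minus the Fisher information of the sampled density. When the density is frozen, the second term is a constant. In joint training it depends on the flow, and so it affects the minimizer.

The bounds in [11, 14, 15] take the score error as an input and do not address this effect. Kim, Lee and Son [19] prove convergence of an alternating iteration at fixed score regularization, which is not a joint minimization.

**Weighted variational principles.** With an exponential time weight, the modified loss studied here is a weighted energy-dissipation functional in the tradition of Ilmanen [16] and De Giorgi [6]. Mielke and Stefanelli [21] obtained convergence rates for such functionals for semiconvex energies in Hilbert spaces. Rossi, Savaré, Segatti and Stefanelli [22] proved subsequential convergence in metric spaces under compactness and upper-gradient hypotheses. We borrow two ideas from [22]: variation by time changes, and dynamic programming. Decreasing time weights are also used in causal training of physics-informed networks [25]. We know of no earlier convergence theorem for this principle for (1.1), nor of a two-sided estimate for general weights.

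**Contributions.** Our results hold for the data of Assumption 1, on any finite interval $[0,T]$.

- **An obstruction for PINN–PM (Theorem 1).** Whenever the score along trajectories and the terminal excess risk are accurate, an explicit rescaling of the network weights decreases the expected loss. The threshold does not depend on network size, batch size or penalty. The sign comes from the Guillen–Silvestre theorem.

- **The error for every nonincreasing weight (Theorem 2, the main result).** The PINN–PM loss is unbounded below, so we modify its score term as in (2.5). For near-minimizers of the modified loss, up to the tolerances,
$$
\sup_{t\le T}W_2(g_t,f_t)\asymp\|\tau\|_{L^1(0,T)},\qquad \text{score error}\asymp\|\tau\|_{L^2(0,T)},
$$
where $g_t$ is the learned density. The constants involve no bound on the learned density, flow or score.

- **A logarithmic accuracy law (Corollary 1).** For the modified loss, the weight $e^{-t/h}$ gives an error of exact order $h$. Up to a constant factor, no nonincreasing weight with the same ratio $w(0)/w(T)$ does better.

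**Organization.** Section 2 defines the two losses and Section 3 proves the obstruction. Section 4 develops stability estimates, which Section 5 turns into the sharp error bounds. Section 6 discusses the scope of the results. Appendix A treats the regularity of the exact solution.

**Notation.**

- We write $\phi_*=\phi(v_*)$ and $\langle v\rangle=(1+|v|^2)^{1/2}$. The norm and inner product of $L^2(g)$ are $\|\cdot\|_g$ and $\langle\cdot,\cdot\rangle_g$.
- We set $H(g)=\int g\log g$, $H(g|f)=\int g\log(g/f)$ and $I(g)=\|\nabla\log g\|_g^2$.
- $C_b^\infty$ denotes the smooth functions on $\mathbb R^3$, or on $[0,T]\times\mathbb R^3$, that are bounded together with each derivative.
- The constants $c,C>0$, and those in $O(\cdot)$, depend only on $f_0$ and $T$.

## 2 Problem formulation and joint objectives

### 2.1 The equation and its exact solution

For a bounded probability density $g$ with finite second moment, define
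$$
K_g\phi(v)=\int A(v-v_*)(\phi-\phi_*)\,g_*\,dv_*,
$$
$$
\mathcal D_g(\phi,\zeta)=\langle K_g\phi,\zeta\rangle_g=\frac12\iint(\phi-\phi_*)\cdot A(v-v_*)(\zeta-\zeta_*)\,gg_*,
$$
and $\mathcal D_g(\phi)=\mathcal D_g(\phi,\phi)$. The operator $K_g$ is symmetric and nonnegative on $L^2(g;\mathbb R^3)$, with norm at most $2\||\cdot|^{-1}*g\|_\infty$. Since $A(z)z=0$, it annihilates the space $\mathcal N$ spanned by the constant fields $e_1,e_2,e_3$ and the field $e_4(v)=v$. Equation (1.1) reads
$$
\partial_tf+\nabla\cdot(fU)=0,\qquad U_t=-K_{f_t}\sigma_t,\qquad \sigma_t=\nabla\log f_t .
$$
We denote the flow of $U$ by $\Psi_t$.

**Assumption 1.** The datum $f_0$ is a smooth positive probability density, it is not a Maxwellian, and $\nabla\log f_0+\beta v\in C_b^\infty$ for some $\beta>0$.

This assumption is in force throughout. Every non-Maxwellian finite mixture of Maxwellians satisfies it, with $\beta^{-1}$ the largest temperature in the mixture.

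We use two known facts about the solution.

**(F1)** If all derivatives of $f_0$ have Gaussian decay, then (1.1) has a unique global classical solution. It is smooth on $[0,T]\times\mathbb R^3$, and all its derivatives decay faster than any power of $|v|$, uniformly in $t\in[0,T]$. This is [9, Theorem 1.2], combined near $t=0$ with the local theory in Gaussian-weighted Sobolev spaces [10] and uniqueness [8].

**(F2)** The Fisher information satisfies
$$
-\frac{d}{dt}I(f_t)\ge c\iint|v-v_*|^{-3}\,|\Pi(v-v_*)(\sigma-\sigma_*)|^2ff_* .\tag{2.1}
$$
This is the quantitative form of the proof in [9]; see [17, Section 3].

The direction of the training error will be given by
$$
\psi_t(v)=\frac12\int(\sigma-\sigma_*)\cdot A(v-v_*)(\sigma-\sigma_*)f_*\,dv_*-\partial_t\log f_t(v).\tag{2.2}
$$
This is the first variation of half the entropy production $D(f)=\mathcal D_f(\nabla\log f)$.

**Lemma 1 (Properties of the exact solution).**

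1. The functions $f/f_0$, $f_0/f$, $\sigma+\beta v$, $\partial_t\log f$ and $\psi$ belong to $C_b^\infty$. If $\phi\in C_b^\infty$, then so do $K_f\phi$ and $v\cdot K_f\phi$. In particular, $U$ and $v\cdot U$ belong to $C_b^\infty$.
2. The map $t\mapsto I(f_t)$ is strictly decreasing.
3. We have $\kappa(t):=\mathcal D_{f_t}(\nabla\psi_t)\ge c$ on $[0,T]$.

The proof is in Appendix A.

### 2.2 The PINN–PM loss

Let $\Phi(v,t)$ and $s(v,t)$ be feed-forward networks with SiLU activations and joint parameter vector $\Theta$. We assume that time enters each network only through the first affine layer of a time embedding, and that $s$ has a separate affine output layer. Widths and depths are arbitrary.

Let $V_1,\dots,V_N$ be independent with law $f_0$, and put $X_i=\Phi(V_i,t)$. With the convention $A(0)=0$, set
$$
\varrho_N(t)=\mathbb E\Big|\partial_t\Phi(V_1,t)+\frac1N\sum_{j=1}^NA(X_1-X_j)\big(s(X_1,t)-s(X_j,t)\big)\Big|^2,
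$$
$$
P(t)=\mathbb E|s(X_1,t)|^2,\qquad Q(t)=-\mathbb E\,\nabla\cdot s(X_1,t).
$$
The function $\varrho_N$ is bounded, and $P,Q$ are continuous. Hyvärinen's loss at time $t$ is $P(t)-2Q(t)$. The expectation of the mini-batch loss in [18, Algorithm 1] is
$$
\mathcal L(\Theta)=\frac1T\int_0^T\big[\varrho_N+\lambda(P-2Q)\big]\,dt,\qquad\lambda>0.\tag{2.3}
$$
Adding a penalty on $\Phi(\cdot,0)$ would change nothing below.

Over general flows and scores, (2.3) is unbounded below. Take $\Phi=\alpha(t)v$ and $s=-3v/(\alpha^2E_0)$, where $E_0=\int|v|^2f_0$. The interaction vanishes, and the integrand equals
$$
E_0\dot\alpha^2-\frac{9\lambda}{E_0\alpha^2}.\tag{2.4}
$$
For $\alpha=1-t/T'$ with $T'\downarrow T$, the integral tends to $-\infty$. A time weight bounded above and below does not prevent this.

### 2.3 A weighted loss in the collision metric

We call $(\Phi,s)$ **admissible** if the following two conditions hold.

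- $\Phi_t$ is the flow, with $\Phi_0=\mathrm{id}$, of a field $u_t(v)$ that is measurable in $t$ and $C^1$ in $v$, with $\sup_{t,v}(|u_t(0)|+|\nabla u_t(v)|)<\infty$.
- $s$ is measurable and $\int_0^T\|s_t\|_{g_t}^2dt<\infty$, where $g_t=\Phi_t\#f_0$.

These conditions are qualitative, and none of our constants depends on these norms. They make $g_t$ bounded with Gaussian tails, which justifies the differentiations below.

The physics residual is $\rho=u+K_gs$. For $\lambda\in(0,1]$ and a right-continuous nonincreasing weight $w:[0,T]\to(0,\infty)$, define
$$
\mathcal J_w(\Phi,s)=\int_0^Tw\,\ell\,dt,\qquad 
\ell=\frac1{2\lambda}\|\rho\|_g^2+\frac12\mathcal D_g(s)-\int g\,\nabla\cdot u .\tag{2.5}
$$
If $\rho=0$ and the fields are smooth, twice the sum of the last two terms is
$$
\mathcal D_g(s)+2\int g\,\nabla\cdot K_gs=\mathcal D_g(s-\nabla\log g)-D(g).
$$
This is Hyvärinen's loss in the collision metric. Also, $(\nabla\cdot u_t)\circ\Phi_t=\partial_t\log\det\nabla\Phi_t$. Hence $\ell$ is an expectation over three independent trajectories, and evaluating it requires neither $\nabla\log g$ nor the exact solution.

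An admissible pair is a **$\delta$-minimizer** if $\mathcal J_w(\Phi,s)\le\inf\mathcal J_w+\delta\,w(T)$, where the infimum is over all admissible pairs.

The weight will enter through its **look-ahead time**
$$
\tau(t)=\frac1{w(t)}\int_t^Tw(r)\,dr .
$$
Monotonicity of $w$ gives
$$
0\le\tau(t)\le T-t,\qquad \tau(t+r)\ge\tau(t)-r\quad(0\le r\le T-t).\tag{2.6}
$$

## 3 An Obstruction for the PINN–PM Loss

The drift is linear in the score. So for an increasing Lipschitz map $\vartheta:[0,T]\to[0,T]$ with $\vartheta(0)=0$, the pair
$$
\Phi(v,\vartheta(t)),\qquad\dot\vartheta(t)\,s(v,\vartheta(t))
$$
has loss
$$
\mathcal L^\vartheta=\frac1T\int_0^T\big[\dot\vartheta^2(\varrho_N+\lambda P)(\vartheta)-2\lambda\dot\vartheta\,Q(\vartheta)\big]\,dt.\tag{3.1}
$$

For $\vartheta(t)=\mu t$, this pair lies in the same architecture. Let $\Theta'$ consist of the weights that multiply $t$ in both networks, together with the weights and bias of the output layer of $s$. The new parameter $\Theta_\mu$ is obtained by multiplying $\Theta'$ by $\mu$.

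We measure the score error along trajectories by
$$
\mathsf a(t)=\big\|s(\Phi(\cdot,t),t)-\sigma_t\circ\Psi_t\big\|_{f_0}.
$$
Let $\mathsf b^2$ be the excess risk at time $T$. This is $P(T)-2Q(T)$ minus its infimum over the score parameters, with the flow fixed. In this section a bar denotes the average over $[0,T]$. By Lemma 1,
$$
\bar I:=\frac1T\int_0^TI(f_t)\,dt>I(f_T)=:I_T .
$$

**Theorem 1 (Inconsistency of the joint loss).** For any $N\ge1$, $\lambda>0$ and architecture as in Section 2.2, let $\mathcal S$ be the set of parameters satisfying
$$
2\sup_{t\le T}\mathsf a(t)+\mathsf b\le\tfrac12\big(\bar I^{1/2}-I_T^{1/2}\big).
$$
Every $\Theta\in\mathcal S$ satisfies
$$
\liminf_{\mu\uparrow1}\frac{\mathcal L(\Theta)-\mathcal L(\Theta_\mu)}{1-\mu}\ge\frac\lambda2(\bar I-I_T)>0.\tag{3.2}
$$
Thus $\mathcal S$ contains no local minimizer and no critical point of $\mathcal L$. A gradient flow along which $\mathcal L$ is differentiable, started at $\Theta\in\mathcal S$, cannot remain in $\mathcal S$ for a training time longer than $|\Theta'|^2/(\lambda(\bar I-I_T))$.

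*Proof.* By (3.1),
$$
\mathcal L(\Theta_\mu)=\frac1T\int_0^{\mu T}\big[\mu\varrho_N+\lambda(\mu P-2Q)\big]\,dt .
$$
The residual part is nondecreasing in $\mu$. Differentiating the other part shows that the left side of (3.2) is at least $\lambda[\bar P+P(T)-2Q(T)]$.

The score class is closed under scalar multiples. Comparing $s$ with $(1+x)s$ at time $T$ gives $2x(Q-P)-x^2P\le\mathsf b^2$ for all real $x$. Therefore $Q(T)\le P(T)+\mathsf b\,P(T)^{1/2}$. With $\mathsf a=\sup_t\mathsf a(t)$, we obtain
$$
2Q(T)-P(T)\le\big(I_T^{1/2}+\mathsf a+\mathsf b\big)^2,\qquad \bar P\ge\big(\bar I^{1/2}-\mathsf a\big)^2 .
$$
It follows that
$$
\bar P+P(T)-2Q(T)\ge\big(\bar I^{1/2}-I_T^{1/2}-2\mathsf a-\mathsf b\big)\big(\bar I^{1/2}+I_T^{1/2}+\mathsf b\big)\ge\tfrac12(\bar I-I_T).
$$
This proves (3.2). Along a gradient flow in $\mathcal S$, the derivative of $|\Theta'|^2$ is $-2\Theta'\cdot\nabla_{\Theta'}\mathcal L\le-\lambda(\bar I-I_T)$, which gives the last claim. ∎

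The last step is the usual link between parameter rescalings and weight norms; see [20].

**Remark 1 (The defect is not confined to $t=T$).** Let $G=\mathcal L-\inf_\vartheta\mathcal L^\vartheta$, with the infimum over increasing bi-Lipschitz bijections of $[0,T]$. These time changes may leave the architecture. They do not change the integral of $Q$ in (3.1).

Put $e=\varrho_N+\lambda P$, take $(\vartheta^{-1})'$ proportional to $\sqrt{e+x}$, and let $x\downarrow0$. This gives $G\ge\operatorname{sd}(\sqrt e)^2$, where $\operatorname{sd}$ is the standard deviation in time. So a pair that no time change improves conserves $\varrho_N+\lambda P$, whereas the exact value of $P$ is the decreasing function $I(f_t)$. By the triangle inequality,
$$
(G/\lambda)^{1/2}+(\overline{\varrho_N}/\lambda)^{1/2}+\big(\overline{\mathsf a^2}\big)^{1/2}\ge\operatorname{sd}\big(I(f_\cdot)^{1/2}\big)>0 .
$$

## 4 Stability of Admissible Flows

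We now turn to the loss (2.5). Near-minimizers may have very concentrated densities, so every singular integral has to be estimated through the exact density. We use repeatedly that
$$
\sup_{t\le T,\;v}\int\big(|v-y|^{-1}+|v-y|^{-2}\big)\langle y\rangle^2f_t(y)\,dy\le C.\tag{4.1}
$$

### 4.1 Drift regularity

For a vector field $r$, write $[r]=\sup_v(|r(v)|+|v\cdot r(v)|)$. The next lemma combines a coupling, as in [8], with the cancellation in $A(\phi-\phi_*)$ used in [4].

**Lemma 2 (Dependence on the density).** Let $\phi$ be $\sigma_t$ or $\nabla\psi_t$, and put $k=\frac12(\phi-\phi_*)\cdot A(v-v_*)(\phi-\phi_*)$. Write $f=f_t$ and $d=W_2(g,f)$. Then
$$
[K_g\phi-K_f\phi]\le Cd,\qquad\mathcal D_g(\phi)\le C,\qquad|\mathcal D_g(\phi)-\mathcal D_f(\phi)|\le Cd,
$$
$$
\Big|\iint k\,(g-f)(g-f)_*\Big|\le Cd^2 .
$$

*Proof.* Adding $\beta v$ to $\sigma$ changes none of these quantities, so we may assume $\phi\in C_b^\infty$. Let $(X,Y)$ be an optimal coupling of $(g,f)$.

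The field $\Gamma(v,x)=A(v-x)(\phi(v)-\phi(x))$ satisfies $|\Gamma|\le C$ and $|\nabla_x\Gamma|\le C/|v-x|$. Use the gradient bound when $|x-y|\le|v-y|/2$, and the uniform bound otherwise. This gives
$$
|\Gamma(v,x)-\Gamma(v,y)|\le C\frac{|x-y|}{|v-y|}.
$$
Since $v\cdot\Gamma(v,x)=x\cdot\Gamma(v,x)$, we also have
$$
|v\cdot(\Gamma(v,x)-\Gamma(v,y))|\le C|x-y|\Big(1+\frac{|y|}{|v-y|}\Big).
$$
Take expectations at $(x,y)=(X,Y)$. The Cauchy–Schwarz inequality and (4.1) give the first estimate.

The kernel $k$ is bounded and Lipschitz on $\mathbb R^6$, which gives the next two estimates.

Off the diagonal, $|\nabla_v\nabla_{v_*}k|\le C/|v-v_*|$. Hence
$$
|k(x,x')-k(x,y')-k(y,x')+k(y,y')|\le C\frac{|x-y|\,|x'-y'|}{|y-y'|}.
$$
Indeed, if both displacements are at most $|y-y'|/4$, we integrate the mixed derivative. Otherwise, the Lipschitz bound controls the left side by $C\min(|x-y|,|x'-y'|)$, which suffices. Apply this to $(X,Y)$ and an independent copy $(X',Y')$. By symmetry and (4.1), the expectation is at most $C\,\mathbb E\big[|X-Y|^2/|Y-Y'|\big]\le Cd^2$. ∎

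### 4.2 Density error from score error and residual

For an admissible pair, write
$$
d(t)=W_2(g_t,f_t),\qquad\bar d(t)=\sup_{r\le t}d(r),\qquad\mathcal H(t)=H(g_t|f_t).
$$
We have the identities
$$
u-U=\rho-(K_g\sigma-K_f\sigma)-K_g(s-\sigma),\tag{4.2}
$$
$$
\dot{\mathcal H}=-\int g\,(\nabla\cdot u+u\cdot\sigma+\partial_t\log f).\tag{4.3}
$$
The second follows from the change of variables $v=\Phi_t(v_0)$.

**Lemma 3 (Wasserstein stability).** Every admissible pair satisfies
$$
\bar d(t)\le C\int_0^t\big(\|\rho\|_g+\mathcal D_g(s-\sigma)^{1/2}\big)\,dr .
$$

*Proof.* The norm of $K_g$ is not controlled, so we mollify at the scale of the error. Let $\gamma$ be the centered Gaussian density with covariance $\alpha^2\mathrm{Id}$. Then $g^\alpha=\gamma*g$ solves the continuity equation with velocity $u^\alpha=\gamma*(gu)/g^\alpha$.

For an optimal coupling $(X,Y)$ of $(g,f)$,
$$
\frac1{|v-X|+\alpha}\le\frac{1+|X-Y|/\alpha}{|v-Y|}.
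$$
By (4.1), this implies
$$
\sup_v\int\frac{g_*\,dv_*}{|v-v_*|+\alpha}\le C(1+d/\alpha).\tag{4.4}
$$

Factor the difference of two translates of $\gamma$ as the difference of their square roots times their sum. The squared $L^2$ norm of the first factor is $2(1-e^{-|v-v_*|^2/(8\alpha^2)})$. Thus, for $\phi\in L^2(g^\alpha)$,
$$
|\gamma*\phi(v)-\gamma*\phi(v_*)|^2\le C\min\Big(1,\frac{|v-v_*|^2}{\alpha^2}\Big)\big(\gamma*|\phi|^2(v)+\gamma*|\phi|^2(v_*)\big).
$$
Since $|z|^{-1}\min(1,|z|^2/\alpha^2)\le2/(|z|+\alpha)$, estimate (4.4) gives
$$
\mathcal D_g(\gamma*\phi)\le C(1+d/\alpha)\|\phi\|_{g^\alpha}^2 .
$$
Now $\int\phi\cdot\gamma*(gK_g\zeta)=\mathcal D_g(\zeta,\gamma*\phi)$. By duality,
$$
\big\|\gamma*(gK_g\zeta)/g^\alpha\big\|_{g^\alpha}\le C(1+d/\alpha)^{1/2}\,\mathcal D_g(\zeta)^{1/2}.
$$
We apply this to the last term of (4.2). For the remaining terms we use Jensen's inequality, Lemma 2 and the Lipschitz bound on $U$. The result is
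$$
\|u^\alpha-U\|_{g^\alpha}\le C\big(\alpha+d+\|\rho\|_g+(1+d/\alpha)^{1/2}\mathcal D_g(s-\sigma)^{1/2}\big).
$$

By the superposition principle [1, Theorem 8.2.1], $g^\alpha_t$ is the law at time $t$ of a random integral curve of $u^\alpha$. Comparing this curve with the Lipschitz flow $\Psi$ gives
$$
d(t)\le C\alpha+C\int_0^t\|u^\alpha-U\|_{g^\alpha}\,dr.
$$
Let $S$ be the integral in the statement. Grönwall's inequality yields
$$
\bar d(t)\le C\alpha+CS\,(1+\bar d(t)/\alpha)^{1/2}.
$$
For $\alpha>S$ this forces $\bar d(t)\le C\alpha$. Let $\alpha\downarrow S$. ∎

### 4.3 Continuation along the exact characteristics

We need a coercivity estimate in the spirit of Desvillettes' entropy production bound [7]. It must assume only that $g$ is close to $f_t$ in $W_2$.

**Lemma 4 (Coercivity modulo $\mathcal N$).** There is $d_0>0$ with the following property. Let $g$ be a bounded probability density with $W_2(g,f_t)\le d_0$ for some $t$. If $[r]<\infty$ and $r\perp\mathcal N$ in $L^2(g)$, then
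$$
|\langle r,\phi\rangle_g|\le C\,[r]\,\mathcal D_g(\phi)^{1/2}\qquad\text{for all }\phi\in L^2(g).
$$
Moreover, $\mathcal D_g(\phi)=0$ implies $\phi\in\mathcal N$.

*Proof.* Write $\mathcal D=\mathcal D_g(\phi)$. Let $B_1,B_2,B_3$ be the balls of radius $1/10$ around the unit coordinate vectors. By Lemma 1(1), $f_t\ge c$ on these balls. Hence $g(B_i)\ge c$ if $d_0$ is small. Averaging over $B_1\times B_2\times B_3$ with respect to $g^{\otimes3}$, we find points $x_i\in B_i$ such that
$$
\sum_i\int\frac{|\Pi(v-x_i)(\phi(v)-\phi(x_i))|^2}{|v-x_i|}\,g\,dv+\sum_{i<j}|\Pi(x_i-x_j)(\phi(x_i)-\phi(x_j))|^2\le C\mathcal D .
$$
Subtracting an element of $\mathcal N$ from $\phi$ changes neither this inequality nor $\langle r,\phi\rangle_g$. We may therefore assume $\phi(x_1)=0$ and $\phi(x_2)\perp x_2-x_1$. Then $|\phi(x_2)|^2\le C\mathcal D$. The triangle $x_1x_2x_3$ is uniformly nondegenerate, so also $|\phi(x_3)|^2\le C\mathcal D$.

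Put $S(v)=\sum_i|\Pi(v-x_i)\phi(v)|$. Since $|v-x_i|\le C\langle v\rangle$, we obtain
$$
\int\langle v\rangle^{-1}S^2g\le C\mathcal D .
$$
Next, $|(v-x_i)\times\phi(v)|\le C\langle v\rangle S$. Taking differences gives the same bound for $|(x_i-x_j)\times\phi(v)|$, and hence $|\phi|\le C\langle v\rangle S$. In particular $\phi=0$ if $\mathcal D=0$.

The component of $r$ along $v-x_1$ is at most $C[r]/\langle v\rangle$. Splitting $r\cdot\phi$ into components along and across $v-x_1$ gives $|r\cdot\phi|\le C[r]S$. We conclude by the Cauchy–Schwarz inequality and $\int\langle v\rangle g\le C$. ∎

Given a measurable function $\eta:[0,T]\to[0,T]$, define for each admissible pair
$$
\mathcal B=\mathcal D_g(s-\sigma+\eta\nabla\psi)+\lambda^{-1}\|\rho\|_g^2 .\tag{4.5}
$$
The next lemma builds the competitors for the minimization. The idea is that transporting any density by the exact flow leaves its entropy relative to $f_t$ unchanged, however rough that density is.

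**Lemma 5 (Continuation).** There is $d_1>0$ with the following property. Suppose that $\int_0^T\eta\le d_1$ and that an admissible pair satisfies $d(a)\le d_1$. Then there is an admissible pair that agrees with it on $[0,a]$ and whose quantities, marked by primes, satisfy for almost every $t>a$
$$
d'(t)\le C\Big(d(a)+\int_a^t\eta\Big),\qquad\mathcal B'\le C\,d'^2,\qquad|\dot{\mathcal H}'|\le C(\eta+d')\,d' .
$$

*Proof.* We drop the primes. Let $Z=K_f\nabla\psi$ and $\chi=e^{-|v|^2}$. For $t>a$ we use the velocity
$$
u=U+\eta Z+\chi\sum_{j=1}^4c_je_j ,
$$
where $c=c(t,g_t)\in\mathbb R^4$ is chosen so that $u\perp\mathcal N$ in $L^2(g_t)$. Since $U$ and $Z$ are orthogonal to $\mathcal N$ in $L^2(f_t)$, this condition reads
$$
\sum_jc_j\int\chi\,e_i\cdot e_j\,g=-\int(U+\eta Z)\cdot e_i\,(g-f),\qquad1\le i\le4 .
$$
The matrix is uniformly positive definite at $g=f_t$. All functions integrated against $g$ here are bounded and Lipschitz, by Lemma 1. After decreasing $d_0$, the map $g\mapsto c(t,g)$ is therefore Lipschitz on $\{W_2(g,f_t)\le d_0\}$, with $|c|\le CW_2(g,f_t)$.

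Start from an optimal coupling $(X_a,Y_a)$ of $(g_a,f_a)$. Solve $\dot X=u(X)$, with $g_t$ the law of $X_t$, and $\dot Y=U(Y)$. This is a Lipschitz differential equation in $L^2$ as long as $\|X-Y\|_{L^2}\le d_0$, and
$$
\frac d{dt}\|X-Y\|_{L^2}\le C\big(\|X-Y\|_{L^2}+\eta\big).
$$
For small $d_1$, the solution exists up to time $T$ and the first estimate holds. The resulting field $u$ is admissible.

Put $p=\nabla\cdot(u-U)+(u-U)\cdot\sigma$. Then $\int pf=0$. By Lemma 1, including its bound on $v\cdot Z$, the Lipschitz constant of $p$ is at most $C(\eta+d)$. Since $\partial_t\log f+\nabla\cdot U+U\cdot\sigma=0$, identity (4.3) becomes $\dot{\mathcal H}=-\int p\,(g-f)$. This gives the third estimate.

It remains to choose the score. The field
$$
r=u+K_g(\sigma-\eta\nabla\psi)=(K_g-K_f)(\sigma-\eta\nabla\psi)+\chi\sum_jc_je_j
$$
is orthogonal to $\mathcal N$ in $L^2(g)$, and $[r]\le Cd$ by Lemma 2. Set
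$$
\phi=-(K_g+\lambda)^{-1}r,\qquad s=\sigma-\eta\nabla\psi+\phi .
$$
A Neumann series shows that $\phi$ is jointly measurable. Also $\|\phi\|_g\le\|r\|_g/\lambda$, so $s$ is admissible. The residual is $\rho=r+K_g\phi=-\lambda\phi$. By Lemma 4,
$$
\mathcal B=\mathcal D_g(\phi)+\lambda\|\phi\|_g^2=-\langle r,\phi\rangle_g\le Cd\,\mathcal B^{1/2},
$$
which is the second estimate. ∎

## 5 Sharp Accuracy of Joint Minimizers

### 5.1 Removal of the weight and a priori bounds

Changing a $\delta$-minimizer after time $a$ cannot lower $\int_a^Tw\ell$ by more than $\delta w(T)$. The following observation turns such inequalities into unweighted ones. For $b\in[0,T]$, put
$$
\omega_b(t)=\frac{w(t)}{w(\min(t,b))}.
$$
This function is nonincreasing and equals $1$ on $[0,b]$. For $F\in L^1(0,T)$,
$$
\int_a^TwF\le\delta w(T)\ \text{ for all }a\quad\Longrightarrow\quad\int_0^T\omega_bF\le\delta\ \text{ for all }b.\tag{5.1}
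$$
To prove this, integrate over $a\in[0,b]$ against the positive measure $\nu$ defined by $\nu([0,a])=1/w(a)$, and apply Fubini's theorem.

We measure the errors by
$$
\mathsf E_{\rm den}=\sup_{t\le T}W_2(g_t,f_t),\qquad\mathsf E_{\rm sc}=\Big(\int_0^T\mathcal D_{g_t}(s_t-\sigma_t)\,dt\Big)^{1/2}.
$$
The second identifies scores that differ by an element of $\mathcal N$, as the drift does.

**Lemma 6 (A priori bounds).** The infimum of $\mathcal J_w$ is finite. For $\delta\le1$, every $\delta$-minimizer satisfies
$$
\mathsf E_{\rm den}+\mathsf E_{\rm sc}+\mathcal H(T)+\lambda^{-1}\int_0^T\|\rho\|_g^2\,dt\le C .
$$

*Proof.* Let $\mathcal A=\int_0^T(\lambda^{-1}\|\rho\|_g^2+\mathcal D_g(s))\,dt$. Since $\frac d{dt}\frac12\|v\|_g^2=\langle\rho,v\rangle_g$, we have $\|v\|_{g_t}\le C(1+\mathcal A^{1/2})$. Gibbs' inequality with a multiple of $e^{-|v|}$ then gives $H(g_t)\ge-C(1+\mathcal A^{1/2})$.

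The last term of $\ell$ is $\frac d{dt}H(g_t)$. Integrating by parts and using that $w$ is nonincreasing, we get
$$
\mathcal J_w\ge\tfrac12w(T)\mathcal A-Cw(0)(1+\mathcal A^{1/2}).
$$
So the infimum is finite.

The continuation $u=s=0$ after time $a$ has $\ell=0$. Thus a $\delta$-minimizer satisfies
$$
\int_a^Tw\ell\le\delta w(T)\qquad\text{for all }a.\tag{5.2}
$$
By (5.1) with $b=T$, we have $\frac12\mathcal A+H(g_T)\le H(f_0)+1$. Hence $\mathcal A$, $H(g_T)$ and the second moments of $g_t$ are bounded above by $C$. The claims follow from $\mathcal D_g(\sigma)\le C$ and $|\log f_T|\le C\langle v\rangle^2$. ∎

### 5.2 Expansion of the loss

Let $\tau_*\in(0,d_1]$ be a small number, to be fixed in the proof of Theorem 2. The constants in Lemmas 7 and 8 do not depend on it. Let $t_1$ be the smallest time in $[0,T]$ with $\int_{t_1}^T\tau\le\tau_*$. From now on, $\mathcal B$ is defined by (4.5) with
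$$
\eta=\tau\,\mathbf 1_{[t_1,T]},\qquad n=\int_0^T\eta=\min(\|\tau\|_{L^1},\tau_*),\qquad m=\sup\eta .
$$
The main case is $t_1=0$, where $\eta=\tau$. By (2.6),
$$
\int_t^{t+\tau(t)}\eta\ge\tfrac12\tau(t)^2\quad(t\ge t_1),\qquad\text{so that}\qquad m^2\le2n.\tag{5.3}
$$

For an admissible pair, set $\Lambda(t)=\int\psi_t(g_t-f_t)$. Then $|\Lambda|\le C\min(1,d)$. By (4.2) and Lemma 2,
$$
\begin{aligned}
\dot\Lambda&=\int(\partial_t\psi+U\cdot\nabla\psi)(g-f)+\langle u-U,\nabla\psi\rangle_g\\
&=-\mathcal D_g(s-\sigma,\nabla\psi)+O(d+\|\rho\|_g).
\end{aligned}\tag{5.4}
$$

**Lemma 7 (Completing the square).** For every admissible pair and every $a\in[0,T]$,
$$
\int_a^Tw\ell=\int_a^Tw\Big[\tfrac12\mathcal B+\dot{\mathcal H}+\mathcal R\Big]-\int_a^Tw\Big[\tfrac12D(f_t)+\tfrac12\eta^2\kappa+\Lambda(a)\Big],\tag{5.5}
$$
where
$$
|\mathcal R|\le\tfrac14\mathcal B+C\big(\lambda+d^2+\eta d+\bar d(t_1)\big).
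$$

*Proof.* Insert (4.3) and $u=\rho-K_gs$ into (2.5). This gives
$$
\ell=\frac{\|\rho\|_g^2}{2\lambda}+\frac12\mathcal D_g(s-\sigma)+\dot{\mathcal H}+\langle\rho,\sigma\rangle_g-\frac12\mathcal D_g(\sigma)+\int g\,\partial_t\log f .
$$
Expand the last two terms around $g=f$, using (2.2), $\int\partial_tf=0$ and the last estimate of Lemma 2. Their sum is $-\frac12D(f)-\Lambda+O(d^2)$.

For $t\ge a$,
$$
\Lambda(t)=\Lambda(a)+\int_a^t\mathbf 1_{[t_1,T]}\dot\Lambda+O(\bar d(t_1)).
$$
Since $\int_r^Tw=w(r)\tau(r)$, Fubini's theorem gives
$$
\int_a^Tw\Lambda=\int_a^Tw\big[\Lambda(a)+\eta\dot\Lambda+O(\bar d(t_1))\big].
$$
By (5.4), Lemma 2 and $\eta\le T$,
$$
\tfrac12\mathcal D_g(s-\sigma)-\eta\dot\Lambda=\tfrac12\mathcal D_g(s-\sigma+\eta\nabla\psi)-\tfrac12\eta^2\kappa+O(\eta d+\|\rho\|_g).
$$
Finally, $\|\sigma\|_g\le C(1+d)$. So the terms linear in $\rho$ are together at most $\|\rho\|_g^2/(4\lambda)+C(\lambda+d^2)$. ∎

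### 5.3 Master inequality

Write $\varepsilon=(\lambda+\delta)^{1/2}$.

**Lemma 8.** Every $\delta$-minimizer satisfies, for all $b\in[0,T]$,
$$
\int_0^T\omega_b\mathcal B+\omega_b(T)\mathcal H(T)\le C\Big(\varepsilon^2+\bar d(t_1)+m^2n+\int_0^T\omega_b(\bar d^2+\eta\bar d)\Big).\tag{5.6}
$$

*Proof.* We claim that, for every $a$,
$$
\int_a^Tw\Big[\tfrac14\mathcal B+\dot{\mathcal H}\Big]\le\delta w(T)+C\int_a^Tw\big[\lambda+\bar d^2+\eta\bar d+\bar d(t_1)+m\eta^2\big].\tag{5.7}
$$

If $d(a)>d_1$, the claim follows from (5.2) and (5.5). Indeed, the last bracket in (5.5) is bounded, while $\bar d(t)\ge d_1$ for $t\ge a$.

If $d(a)\le d_1$, compare the pair with the continuation from Lemma 5, and apply (5.5) to both. The last integral in (5.5) is the same for the two pairs. Since $\eta=0$ before $t_1$, we have $\bar d'(t_1)\le C\bar d(t_1)$. With $M(t)=\int_a^t\eta$, we also have $d'\le C(\bar d+M)$.

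It therefore suffices to bound the integrals of $w\eta M$ and $wM^2$. By Fubini's theorem and $\tau\eta=\eta^2$,
$$
\int_a^Tw\eta M=\int_a^T\eta(r)\Big(\int_r^Tw\eta\Big)dr\le m\int_a^Tw\eta^2,
$$
$$
\int_a^TwM^2=2\int_a^Tw\eta^2M\le2m^2\int_a^Tw\eta^2 .
$$
Since $m\le T$, this proves (5.7).

Now apply (5.1). We have $\mathcal H\ge0$ and $\mathcal H(0)=0$, and $\omega_b$ is nonincreasing. Hence $\int_0^T\omega_b\dot{\mathcal H}\ge\omega_b(T)\mathcal H(T)$. Also $m\int\eta^2\le m^2n$. This gives (5.6). ∎

### 5.4 Two-sided error bounds

**Theorem 2 (Sharp accuracy of joint minimization).** Let $f_0$ satisfy Assumption 1 and let $T>0$. There are $c,C>0$, depending only on $f_0$ and $T$, with the following property. Let $w:[0,T]\to(0,\infty)$ be right-continuous and nonincreasing, let $\lambda,\delta\in(0,1]$, and put $\varepsilon=(\lambda+\delta)^{1/2}$. Then $\delta$-minimizers of (2.5) exist, and each of them satisfies
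$$
c\|\tau\|_{L^1}-C\varepsilon\le\mathsf E_{\rm den}\le C\big(\|\tau\|_{L^1}+\varepsilon\big),\tag{5.8}
$$
$$
c\|\tau\|_{L^2}-C\varepsilon\le\mathsf E_{\rm sc}\le C\big(\|\tau\|_{L^2}+\varepsilon\big),\tag{5.9}
$$
$$
H(g_T|f_T)\le C\big(\|\tau\|_{L^1}+\varepsilon\big)^2.\tag{5.10}
$$

*Proof.* Existence follows from Lemma 6. Put $y(t)=\int_0^t\mathcal B$ and $E=\mathsf E_{\rm den}$. We have
$$
\|\rho\|_g+\mathcal D_g(s-\sigma)^{1/2}\le C(\mathcal B^{1/2}+\eta).\tag{5.11}
$$
Lemma 3 therefore gives $\bar d(t)\le C(n+y(t)^{1/2})$. The constants in Steps 1 and 2 do not depend on $\tau_*$.

*Step 1: upper bounds when $t_1=0$.* Here $\bar d(t_1)=0$. Let $Y_b=\int_0^T\omega_b\mathcal B$. Since $\omega_b$ is nonincreasing, $\omega_b(t)y(t)\le Y_b$. Thus
$$
\int_0^T\omega_b\eta\bar d\le C\big(n^2+nY_b^{1/2}\big).
$$
By Fubini's theorem,
$$
\int_0^T\omega_by=\int_0^by+\tau(b)y(b)+\int_b^T\omega_b\tau\mathcal B\le\int_0^by+mY_b .
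$$
Insert these bounds into (5.6) and use $m^2\le2n$. We obtain
$$
Y_b+\omega_b(T)\mathcal H(T)\le C\Big(\varepsilon^2+n^2+nY_b^{1/2}+mY_b+\int_0^by\Big).
$$
Since $m\le\sqrt{2\tau_*}$, the terms containing $Y_b$ on the right can be absorbed if $\tau_*$ is small. As $y(b)\le Y_b$, Grönwall's inequality yields
$$
y(T)+\mathcal H(T)\le C(n+\varepsilon)^2.\tag{5.12}
$$
Together with (5.11) and $n\le\sqrt T\|\tau\|_{L^2}$, this proves all three upper bounds when $t_1=0$.

*Step 2: a lower bound for any $t_1$.* Put
$$
F=E+\varepsilon+\bar d(t_1)^{1/2}+(nE)^{1/2}.
$$
Taking $b=T$ in (5.6) gives $y(T)^{1/2}\le C(F+m\sqrt n)$. By (5.4) and Lemma 2,
$$
\dot\Lambda=\eta\kappa+O(d+\mathcal B^{1/2}).
$$
Recall that $\kappa\ge c$ and $|\Lambda|\le CE$. Integrating over any interval $J\subset[0,T]$, we find
$$
\int_J\eta\le C\big(F+|J|^{1/2}m\sqrt n\big).\tag{5.13}
$$

First take $J=[t,t+\tau(t)]$, use (5.3), and take the supremum over $t\ge t_1$. This gives $m^2\le C(F+m^{3/2}\sqrt n)$. By Young's inequality, $m^2\le C(F+n^2)$.

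Next take $J=[0,T]$. This gives $n\le C(F+m^2)\le C(F+n^2)$. If $\tau_*$ is small, the term $n^2$ can be absorbed. Absorbing also $(nE)^{1/2}$, we arrive at
$$
n\le C\big(E+\varepsilon+\bar d(t_1)^{1/2}\big).\tag{5.14}
$$
We now fix $\tau_*$ small enough for Steps 1 and 2.

*Step 3: lower bounds when $t_1=0$.* In this case (5.14) is the lower bound in (5.8). Lemmas 3 and 6 give, for any $t_1$,
$$
E\le C(\mathsf E_{\rm sc}+\varepsilon).\tag{5.15}
$$
Hence also $n\le C(\mathsf E_{\rm sc}+\varepsilon)$. By Lemma 2 and (5.12),
$$
c\|\tau\|_{L^2}^2\le\int_0^T\tau^2\,\mathcal D_g(\nabla\psi)\,dt+CnE\le2\mathsf E_{\rm sc}^2+2y(T)+CnE\le C(\mathsf E_{\rm sc}+\varepsilon)^2 .
$$
This is the lower bound in (5.9).

*Step 4: the case $t_1>0$.* Now $n=\tau_*$, and both norms of $\tau$ lie between two positive constants. The upper bounds follow from Lemma 6. By (5.14), $\tau_*\le C(E+\varepsilon+E^{1/2})$, so $E+\varepsilon\ge c$. By (5.15), $\mathsf E_{\rm sc}+\varepsilon\ge c$. These are the lower bounds. ∎

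**Corollary 1 (Choice of the time weight).** In the setting of Theorem 2, let $\mathsf E$ be either $\mathsf E_{\rm den}$ or $\mathsf E_{\rm sc}$.

1. For uniform sampling, $w\equiv1$, we have $\mathsf E\ge c-C\varepsilon$.
2. For $w(t)=e^{-t/h}$ with $0<h\le T$, we have $ch-C\varepsilon\le\mathsf E\le C(h+\varepsilon)$.
3. Let $R\ge3$. Every weight with $w(0)/w(T)\le R$ gives $\mathsf E\ge c/\log R-C\varepsilon$. The weight $w(t)=R^{-t/T}$ gives $\mathsf E\le C(1/\log R+\varepsilon)$.

*Proof.* In the first case $\tau=T-t$. In the second, $\tau=h(1-e^{-(T-t)/h})$. For the third, let $W(t)=\int_t^Tw$. Then
$$
\int_0^{T/2}\frac{dt}{\tau}=\log\frac{W(0)}{W(T/2)}\le\log(2R).
$$
By the Cauchy–Schwarz inequality, $\sqrt T\|\tau\|_{L^2}\ge\|\tau\|_{L^1}\ge T^2/(4\log(2R))$. The upper bound is part 2 with $h=T/\log R$. ∎

**Remark 2 (Trajectories).** Let $L=\sup_t\||\cdot|^{-1}*g_t\|_\infty$, a quantity that depends only on the learned flow. Then $\|K_g\zeta\|_g^2\le2L\,\mathcal D_g(\zeta)$. Combining this with (4.2), (5.11) and (5.12), or with Lemma 6 if $t_1>0$, gives
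$$
\sup_{t\le T}\|\Phi_t-\Psi_t\|_{f_0}\le C(1+\sqrt L)\big(\|\tau\|_{L^1}+\varepsilon\big).
$$

## 6 Discussion

In joint minimization, the flow at time $t$ can lower the score-matching loss at later times. For the PINN–PM loss it does so by slowing down, which keeps the Fisher information large. For the loss (2.5), Lemma 7 shows that the preferred score is shifted from $\sigma$ to $\sigma-\tau\nabla\psi$. Theorem 2 shows that this shift determines the size of the error.

As the tolerances vanish, joint minimizers of (2.5) therefore converge to the Landau solution if and only if $\|\tau\|_{L^1}\to0$. Reaching accuracy $h$ requires a weight ratio that is exponentially large in $1/h$.

Theorem 1 concerns the joint gradient written in [18, Algorithm 1]. It does not cover variants that stop some gradients, and it does not bound the density error of that algorithm from below. It does not contradict the conditional estimates or the experiments in [18].

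Theorem 2 concerns near-minimizers of the modified expected loss over all admissible pairs, with tolerance $\delta w(T)$. We do not estimate the network size, sample size or training time needed to find them. Its constants depend on $T$, and Assumption 1 excludes data with vacuum or with anisotropic Gaussian tails.

## Appendix A. Proof of Lemma 1

Related bounds on logarithmic derivatives, with polynomial growth, appear in [24]. Write (1.1) as $\partial_tf=\mathcal C(f,f)$, where
$$
\mathcal C(F,G)=\nabla\cdot\big((A*F)\nabla G-(A*\nabla F)G\big)=(A*F):\nabla^2G+8\pi FG .
$$

**Part 1.** Suppose that $F$ is smooth and that all its derivatives decay rapidly in $v$, uniformly in $t$. Then $A*F\in C_b^\infty$. Since $A(z)z=0$, the same holds for
$$
(A*F)v=A*(vF)\qquad\text{and}\qquad v\cdot(A*F)v=\sum_{i,j}A_{ij}*(v_iv_jF).\tag{A.1}
$$

With $\bar A=A*f$, the ratio $q=f/f_0$ solves
$$
\partial_tq=\bar A:\nabla^2q+2\bar A\sigma_0\cdot\nabla q+\big(\bar A:\nabla\sigma_0+\sigma_0\cdot\bar A\sigma_0+8\pi f\big)q,\qquad q(0)=1 .
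$$
By (F1), (A.1) and Assumption 1, all coefficients belong to $C_b^\infty$. Oleinik's theorem [23, Section 3.2] states that a linear equation of this form, with $C_b^\infty$ coefficients and data and a nonnegative diffusion matrix, has a solution $\tilde q\in C_b^\infty$. No ellipticity is required.

The maximum principle gives $\tilde q\ge e^{-Ct}$. Both $f$ and $f_0\tilde q$ are bounded classical solutions of $\partial_tG=\bar A:\nabla^2G+8\pi fG$ with the same datum, so they coincide. Hence $q$ and $1/q$ belong to $C_b^\infty$, and so do $\sigma+\beta v$ and $\partial_t\log f$.

The claims about $K_f\phi=\bar A\phi-A*(f\phi)$ follow from (A.1). For $\psi$, replace $\sigma$ by $\sigma+\beta v$ in (2.2) and expand the quadratic form.

**Part 2.** We first show that no $f_t$ is a Maxwellian, by the classical Dirichlet quotient argument for backward uniqueness. Suppose that $f_{t_0}=M$ is a Maxwellian for some $t_0\in(0,T]$. By Part 1, $p=f/M-1$ belongs to $C_b^\infty$. It solves
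$$
\partial_tp=-Lp+F,\qquad Lp=-M^{-1}\nabla\cdot\big(M(A*M)\nabla p\big),\qquad F=M^{-1}\mathcal C(Mp,f).
$$
The operator $L$ is symmetric and nonnegative in $L^2(M)$. We have $\|A*(Mp)\|_\infty\le C\|p\|_M$ and $|\nabla^2f|\le C\langle v\rangle^2M$. Therefore $\|F\|_M\le C\|p\|_M$.

As long as $p\ne0$, the quotient $\theta=\langle Lp,p\rangle_M/\|p\|_M^2$ satisfies
$$
\dot\theta=\frac{2\langle Lp-\theta p,\,F-(Lp-\theta p)\rangle_M}{\|p\|_M^2}\le C,\qquad\frac d{dt}\log\|p\|_M\ge-\theta-C .
$$
Since $p(0)\ne0$, the function $p$ cannot vanish at $t_0$. This is a contradiction.

Consequently $\sigma_t\notin\mathcal N$ for every $t$. The last assertion of Lemma 4, whose proof uses only Part 1, gives $D(f_t)>0$. The right side of (2.1) is then positive, so $I(f_t)$ is strictly decreasing.

**Part 3.** Suppose that $\kappa(t)=0$. By Lemma 4, $\nabla\psi_t\in\mathcal N$. Since $\psi_t$ is bounded, it must be constant.

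The dilations $f^\mu=\mu^{-3}f_t(\cdot/\mu)$ satisfy $D(f^\mu)=\mu^{-3}D(f_t)$. Let $G=\partial_\mu f^\mu|_{\mu=1}=-\nabla\cdot(vf_t)$. Part 1 and the Gaussian decay of $f_t$ justify differentiating $\frac12D(f^\mu)$ under the integral. We get
$$
-\tfrac32D(f_t)=\frac12\iint(\sigma-\sigma_*)\cdot A(v-v_*)(\sigma-\sigma_*)\,Gf_*+\mathcal D_f\big(\sigma,\nabla(G/f)\big)=\int\psi_t\,G .
$$
The last equality uses integration by parts and $\partial_tf=\nabla\cdot(fK_f\sigma)$. The right side vanishes because $\psi_t$ is constant, which contradicts $D(f_t)>0$. Thus $\kappa>0$ on $[0,T]$, and continuity gives $\kappa\ge c$. ∎
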